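# Jackknife Averaging of Non-Nested Sieves: Continuous Weights, Oracle Bounds, and a Density Criterion for Splines

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies jackknife model averaging (JMA) of least-squares sieve estimators when the weights range over the whole simplex and the models need not be nested. The design is random, and the errors are heteroskedastic with four moments. For polynomially many sieves satisfying growth, boundedness and overlap conditions, we bound the excess integrated mean-squared error (IMSE) of JMA in probability. The bound is a vanishing fraction of the oracle IMSE plus an *effective* number of models divided by the sample size. Models with small approximation error count for almost nothing in this number.

We apply the bound to univariate splines of degree $p$, under mild conditions on the design and the largest model. If the regression function is bounded and has exact smoothness $s\in(1/2,p+1/2)$, JMA is asymptotically optimal for every list of knot numbers. If it has a non-zero Lipschitz derivative of order $p+1$ and the knots are equally spaced, JMA is asymptotically IMSE optimal if and only if the list has density zero in the integers. The failure at positive density shows that the order of the effective-number term cannot in general be reduced.

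## 1 Introduction

A user of regression splines will typically fit models with $0,1,2,\dots$ equally spaced knots. To average the fits by JMA, the user minimizes the cross-validation criterion over all non-negative weights which sum to one. These models are not nested, and these weights are not discrete.

Hansen (2014, Theorem 5) proved that JMA is asymptotically IMSE optimal for nested models, weights on a fixed grid of mesh $1/N$, and errors with $4(N+1)$ moments. We remove both the grid and the nesting, and use four moments. We introduce an effective number of models $\Delta_n\ge\log^6n$ and show that JMA is optimal whenever $\Delta_n=o(\xi_n)$, where $\xi_n/n$ is the oracle IMSE. Nesting is replaced by an overlap condition which splines with quasi-uniform knots satisfy automatically.

We then ask when $\Delta_n=o(\xi_n)$ holds for splines. For bounded functions of exact smoothness between $1/2$ and $p+1/2$, it always does. For smooth non-polynomial functions and equally spaced knots, it holds when the list of knot numbers has density zero. For every other list, taken far enough to reach the oracle's order, we prove that JMA is not IMSE optimal. Thus JMA is optimal over splines with a prime number of pieces, but not over splines with any number of pieces.

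Least-squares averaging with Mallows weights is due to Hansen (2007), and JMA to Hansen and Racine (2012). Continuous weights and non-nested models were treated by Wan, Zhang and Zou (2010), Zhang, Wan and Zou (2013), and Zhang (2021), and for splines by Racine, Li, Yu and Zheng (2023). For nested models, Peng, Li and Yang (2025) obtained a polylogarithmic remainder for Mallows weights with fixed design and homoskedastic errors.

The strongest non-nested results we know also concern Mallows weights, homoskedastic errors and in-sample fit. Let there be $M_n$ models, with dimensions $K_m$ and squared approximation errors $\phi_m^2$. With four moments, Peng (2025) proves optimality if $M_n^2=o(\xi_n)$ or $\sum_m(n\phi_m^2+K_m)=o(\xi_n^2)$. With sub-Gaussian errors, Peng (2026), sharpening Bellec (2018), obtains the worst-case optimal remainder. It is $M_n/n$ for $M_n\le\sqrt n$ and at least $n^{-1/2}$ beyond. For $K_m\asymp m$ and smoothness above $1/2$, none of these results yields optimality once the list is long enough to balance bias and variance. Ours covers that case, by using structure which sieves have and general estimators do not.

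That biases can cancel in a non-nested average is known; see Cui and Yang (2026). Xu and Zhang (2024) study optimality and its failure when a candidate model is correct. In our negative result every candidate is misspecified.

Our proofs borrow several ideas. Random rounding of weights is Maurey's method, used in localized form by Lecué (2013), Bellec (2019) and Peng (2026). Our variant gives each model its own rounding step. The definition of $\Delta_n$ is patterned on the fixed points of Bartlett, Bousquet and Mendelson (2005). Matrix concentration for series regression follows Belloni, Chernozhukov, Chetverikov and Kato (2015) and Chen and Christensen (2015). The Bernoulli polynomial form of spline bias goes back to Barrow and Smith (1978) and Zhou, Shen and Wolfe (1998).

Sections 2 and 3 define the estimator and the measures of fit. Section 4 introduces $\Delta_n$, and Section 5 states the general theorem. Sections 6 and 7 treat splines, and Section 8 summarizes. The assumptions are collected in Section 9 and the proofs in Section 10.

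## 2 Sieve Regression and JMA

We observe an i.i.d. sample $(y_i,x_i)$, $i\le n$, with

$$y_i=g(x_i)+e_i,\qquad \mathbb E(e_i\mid x_i)=0,\qquad \mathbb E(e_i^2\mid x_i)=\sigma^2(x_i).$$

Let $P$ be the law of $x_i$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P)$, and $|\cdot|$ for Euclidean length.

There are $M_n$ models. Model $m$ is a linear space $S_m\subset L^2(P)$ of dimension $K_m\ge1$, with orthonormal basis $z_m(x)$ and orthogonal projection $\Pi_m$. Set

$$g_m=\Pi_mg,\qquad r_m=g-g_m,\qquad \phi_m=\|r_m\|.$$

Let $\widehat g_m$ be the least-squares estimator in $S_m$, and let $\widehat g_{m,-i}$ be the same estimator computed without observation $i$. For $w$ in the unit simplex $\mathcal H\subset\mathbb R^{M_n}$, define

$$\widehat g_w=\sum_mw_m\widehat g_m,\qquad CV_n(w)=\frac1n\sum_{i=1}^n\Big(y_i-\sum_mw_m\widehat g_{m,-i}(x_i)\Big)^2 .$$

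The JMA weight $\widehat w$ is any minimizer of $CV_n$ over $\mathcal H$. Under our assumptions all the least-squares fits are unique with probability tending to one. They may be defined arbitrarily otherwise.

## 3 Integrated Mean Squared Error

We use three measures of out-of-sample fit. The first two are

$$ISE_n(w)=\|\widehat g_w-g\|^2,\qquad IMSE_n(w)=\mathbb E\big(ISE_n(w)\mid x_1,\dots,x_n\big).$$

We condition on the design because a spline design matrix is singular with positive probability.

The third measure is non-random. For $u\in\mathbb R^{M_n}$ put $r_u=\sum_mu_mr_m$, let $Q_{ml}=\mathbb E\,z_m(x_i)z_l(x_i)'$, and define

$$V(u)=\sum_{m,l}u_mu_lV_{ml},\qquad V_{ml}=\mathbb E\big(\sigma^2(x_i)\,z_m(x_i)'Q_{ml}z_l(x_i)\big).$$

Then

$$IMSE_n^*(w)=\|r_w\|^2+\frac{V(w)}n,\qquad \xi_n=\min_{w\in\mathcal H}n\,IMSE_n^*(w).$$

For nested models, $IMSE_n^*$ is the approximation in Hansen (2014, Theorem 4).

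If $L_n$ is one of these three functions of $w$, we call JMA *asymptotically optimal* for $L_n$ when

$$\frac{L_n(\widehat w)}{\inf_{w\in\mathcal H}L_n(w)}\xrightarrow{p}1.\tag{1}$$

## 4 The Effective Number of Models

Estimating one more weight should cost about $1/n$. However, a weight cannot exceed one, so a model with a very small approximation error can move the bias of the average only a little. Such a model should be discounted. We define

$$\Delta_n=\min\Big\{t\ge\log^6n:\ \sum_m\min\Big(1,\frac{n\phi_m^2}{t^2}\Big)\le t\Big\}.\tag{2}$$

Using either term of the inner minimum gives

$$\Delta_n\le\log^6n+\min\Big\{M_n,\ \Big(n\sum_m\phi_m^2\Big)^{1/3}\Big\}.\tag{3}$$

For sieves, $\Delta_n$ is usually much smaller. Suppose $\phi_m=O(m^{-s})$ with $s>1/2$. For $t\le\sqrt n$ the sum in (2) is then $O((n/t^2)^{1/(2s)})$, so

$$\Delta_n=O\big(n^{1/(2s+2)}\big)\tag{4}$$

however large $M_n$ is. This is of smaller order than the usual optimal dimension $n^{1/(2s+1)}$.

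## 5 Asymptotic Optimality over the Simplex

**Theorem 1.** *Under Assumption 1, let $L_n$ be $ISE_n$, $IMSE_n$ or $IMSE_n^*$. Then both $nL_n(\widehat w)$ and $\inf_{w\in\mathcal H}nL_n(w)$ equal*

$$\xi_n+O_p\Big(\Delta_n+\frac{\xi_n}{\log n}\Big).$$

*In particular, (1) holds if $\Delta_n=o(\xi_n)$. If the models are nested, both statements hold with $\log^6n$ in place of $\Delta_n$.*

For nested models, this extends Hansen's theorem to continuous weights, four moments and realized loss. The one added requirement is that $\xi_n$ grow faster than $\log^6n$.

For non-nested models with $\xi_n/\log^6n\to\infty$, (3) shows that either $M_n=o(\xi_n)$ or $\sum_mn\phi_m^2=o(\xi_n^3)$ is enough. The first is the condition given by Peng (2026). The second has $\xi_n^3$ where Peng (2025) has $\xi_n^2$. The next two sections need the full strength of (2).

## 6 Non-Nested Splines

Now let $x_i\in[0,1]$, and let $S_m$ consist of the splines of degree $p\ge1$ with $m$ pieces, so $K_m=m+p$. Write $\nu=p+1$. The candidates are the $m\le\overline m_n$ in a fixed non-empty list $\mathcal A\subset\{1,2,\dots\}$.

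We measure smoothness by the usual $L^2$ modulus

$$\omega(g,t)=\sup_{0<h\le t}\|\nabla_h^\nu g\|_{L^2[0,1-\nu h]},$$

where $\nabla_h^\nu$ is the $\nu$-th forward difference with step $h$.

**Theorem 2.** *Under Assumption 2, suppose that $g$ is bounded and that $\omega(g,t)\asymp t^s$ as $t\to0$, for some $1/2<s<p+1/2$. Then for every list $\mathcal A$, (1) holds for all three measures of fit.*

For example, $g(x)=|x-x_0|^\beta$, with $x_0\in[0,1]$ and non-integer $\beta\in(0,p)$, has $s=\beta+1/2$. With four moments, the candidates may include every number of pieces up to $n^{0.49}$.

## 7 The List of Knots Matters

For smoother functions the answer depends on the list. The upper and lower densities of $\mathcal A$ are the limits superior and inferior of $\#(\mathcal A\cap[1,k])/k$.

**Theorem 3.** *Under Assumptions 2 and 3:*

*(a) If $\mathcal A$ has density zero, then (1) holds for all three measures of fit.*

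*(b) If $\mathcal A$ has positive upper density, there are $c>0$ and a sequence of sample sizes along which*

$$\mathbb P\Big(L_n(\widehat w)\ge(1+c)\inf_{w\in\mathcal H}L_n(w)\Big)\to1$$

*for $L_n=IMSE_n$ and $L_n=IMSE_n^*$. If $\mathcal A$ has positive lower density, this holds along all sample sizes.*

*(c) For every $\mathcal A$, the ratio in (1) is $O_p(1)$ for $IMSE_n$ and $IMSE_n^*$.*

Here is the intuition. The error $r_m$ oscillates at frequency $m$, so the errors of different models are nearly orthogonal. The oracle reduces its bias by spreading weight over many models. When the list has positive density, it has about as many useful weights as there are regressors in one model. Estimating the weights then costs as much as estimating the coefficients.

Along the sequence in (b), the proof gives $\Delta_n=O(\xi_n)$ and an excess IMSE of order $\xi_n/n$. So in Theorem 1 the condition $\Delta_n=o(\xi_n)$ cannot be weakened to $\Delta_n=O(\xi_n)$, and the term $O_p(\Delta_n)$ cannot be replaced by $o_p(\Delta_n)$.

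Part (b) is not a reason to discard models. A longer list has a better oracle, and by (c) JMA keeps that oracle's rate.

The simulation in Hansen (2014) uses a sine function and quadratic splines with every number of knots up to $4n^{0.15}$. It finds that JMA approaches the oracle very slowly. With equally spaced knots and an error variance bounded away from zero, that design falls under (b). The simulated variance vanishes at the origin, and the figure reports average loss, so (b) suggests an explanation of the figure but does not prove one.

## 8 Summary

For overlapping sieves, the cost of JMA over the whole simplex is controlled by the effective number of models. For smooth functions and equally spaced knots, this bound is sharp enough to identify exactly which lists give IMSE optimality.

Our bounds hold in probability, not in expectation. For smoothness $p+1/2\le s<p+1$, Theorem 1 applies, but we have not determined when $\Delta_n=o(\xi_n)$. We have also not proved Theorem 3(b) for the realized loss $ISE_n$.

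## 9 Regularity Conditions

The constants $c,C>0$ do not depend on $n$ or $m$.

**Assumption 1**

1. *$g\in L^2(P)$, $\sigma^2(x)\ge c$, and $\mathbb E(|e_i|^q\mid x_i)\le C$ for some $q\ge4$.*
2. *$M_n=O(n^C)$, and $\zeta_n^2=\max_m\sup_x|z_m(x)|^2=O(n^a)$ for some $a<1-2/q$.*
3. *$\sup_x|r_m(x)|\le C$ and $\mathbb E\big(|z_m(x_i)|^2r_m(x_i)^2\big)\le C$.*
4. *The models can be split into at most $C$ families, within each of which $\operatorname{tr}(\Pi_m\Pi_l)\ge cK_m$ whenever $K_m\le K_l\le2K_m$.*

Parts 1 and 2 are weaker than Hansen's conditions, which give $q\ge8$ and $\zeta_n^2=O(n^{1/2})$. The first bound in part 3 is also used in his proof, and the second follows from his smoothness assumption.

Part 4 is the overlap condition. It holds for nested models, where the trace equals $K_m$. Lemma 5 verifies it for splines.

**Assumption 2**

1. *Assumption 1.1 holds, and $x_i$ has a density $f$ on $[0,1]$ with $c\le f\le C$.*
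2. *The knots of $S_m$ are simple and non-random, and each piece has length between $c/m$ and $C/m$.*
3. *$\min\mathcal A\le\overline m_n=O(n^a)$ for some $a<1-2/q$.*

**Assumption 3**

1. *The knots are equally spaced and $f$ is Lipschitz.*
2. *$g^{(\nu)}$ exists, is Lipschitz, and is not identically zero.*
3. *$\overline m_n\ge ck_n$, where $k_n=n^{1/(2\nu+2)}$.*

## 10 Technical Proofs

We take $n$ large, drop the subscript from $M,\xi,\Delta,\zeta$, and set $\lambda=\log n$. The symbol $\lesssim$ hides constants which do not depend on $n$, the model or the weights. Let $\mathbb P_n$ denote the sample average, and $\iota_m$ the $m$-th unit vector. For $u\in\mathbb R^M$ define

$$[u]=\sqrt n\|r_u\|,\qquad |u|_*=\sum_m|u_m|\sup_x|r_m(x)|,\qquad R(u)=[u]^2+V(u),$$

$$X(u)=\sum_ie_ir_u(x_i),\qquad \Gamma(u)=n(\mathbb P_n-P)r_u^2 .$$

Since $\sigma^2$ is bounded above and below,

$$V(u)=\int\sigma^2(x)\Big\|\sum_mu_mz_m(x)'z_m\Big\|^2dP(x)\asymp\sum_{m,l}u_mu_l\operatorname{tr}(\Pi_m\Pi_l).\tag{5}$$

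Thus $V$ and $R$ are positive semi-definite quadratic forms. We write $V(u,u')$ and $R(u,u')$ for the corresponding bilinear forms.

Fix a minimizer $w^*$ of $R$ on $\mathcal H$, and let $\mathcal H_\rho=\{w\in\mathcal H:R(w)\le\xi+\rho\}$. The first-order condition gives, for $w\in\mathcal H$,

$$R(w^*,w)\ge\xi,\qquad R(w-w^*)\le R(w)-\xi.\tag{6}$$

Split each family in Assumption 1.4 into blocks $2^j\le K_m<2^{j+1}$. There are $O(\lambda)$ blocks. All traces in (5) are non-negative, and a block with total weight $\overline w$ contributes at least $c2^j\overline w^2$. By Cauchy–Schwarz,

$$\sum_mw_m\sqrt{K_m}\lesssim\sqrt{\lambda R(w)},\qquad w\in\mathcal H.\tag{7}$$

### Maximal inequalities

**Lemma 1.** *Let $d\ge\lambda^6$, $\rho\ge d^{2/3}$ and $0\le b\lesssim1$, and suppose that $\sum_m\min\{1,n\phi_m^2/(\rho d)\}\le d$. Put*

$$U=\Big\{u:\ \sum_m|u_m|\le2,\ [u]^2\le\rho,\ |u|_*\le b\Big\}.$$

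*Let $\kappa\in(0,1]$ and $v=\kappa^{7/2}$. Let $Y$ be a random linear form such that, for all $u$ and all $t>0$,*

$$\mathbb EY(u)^2\le v[u]^2,\qquad \mathbb P\big(|Y(u)|>\sqrt{2vt}\,[u]+t|u|_*\big)\le2e^{-t}.$$

*Then $\mathbb E\sup_U|Y|\lesssim\kappa(\sqrt{\rho d}+bd)$. Moreover, $\mathbb E\sup_U|X|\lesssim\sqrt{\rho d}+bd$.*

**Proof.** Let $\alpha_m=\max\{n\phi_m^2/(\rho d),1/M\}$ and $I=\{m:\alpha_m>1\}$. Then $\#I\le d$ and $\sum_{m\notin I}\alpha_m\le2d$. Write $u_I$ for the part of $u$ supported on $I$.

Let $\chi$ be the supremum of $|Y(u)|$ over $u$ supported on $I$ with $[u]\le1$. Almost surely $Y$ vanishes on the null space of $[\cdot]$. Expanding in an orthonormal basis gives $\mathbb E\chi^2\le vd$.

For $u\in U$ we have $[u_I]\le3\sqrt{\rho d}$, so

$$|Y(u)|\le3\chi\sqrt{\rho d}+2\Big(\sum_{m\notin I}Y(\iota_m)^2\Big)^{1/2}.$$

Hence $\mathbb E\sup_U|Y|\lesssim\sqrt{vd}\sqrt{\rho d}$. This proves the first claim if $\kappa\le d^{-2/3}$.

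Now suppose $\kappa>d^{-2/3}$. For $m\notin I$ set

$$\pi_m=\kappa\alpha_m/2\le1/2,\qquad \vartheta_m=\frac{\log(1/\pi_m)}{\kappa d}.$$

For an integer vector $N=(N_m)_{m\notin I}$, let $H_N=4\kappa d+\sum_m|N_m|\log(1/\pi_m)$. Since $\sum_m\pi_m\le\kappa d$,

$$\sum_Ne^{-H_N}=e^{-4\kappa d}\prod_{m\notin I}\Big(1+\frac{2\pi_m}{1-\pi_m}\Big)\le1.$$

Let $u^N$ minimize $[\cdot]$ among the vectors with $|u_I|_*\le b$ whose coordinates off $I$ are $\vartheta_mN_m$. By a union bound, there is a random variable $T\ge0$ with $\mathbb P(T>t)\le2e^{-t}$ such that, for all $N$,

$$|Y(u^N)|\le\sqrt{2v(H_N+T)}\,[u^N]+(H_N+T)|u^N|_* .$$

Fix $u\in U$. Independently for each $m\notin I$, round $u_m$ at random to one of the two adjacent multiples of $\vartheta_m$, preserving its mean. Call the result $u'$, with integer vector $N$, and write $\mathbb E'$ for expectation over the rounding.

The difference $u'-u^N$ is supported on $I$. Also $[u^N]\le[u']$ and $|u^N|_*\le b+|u'|_*$. Since $Y(u)=\mathbb E'Y(u')$,

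$$|Y(u)|\le\mathbb E'\Big\{\big(2\chi+\sqrt{2v(H_N+T)}\big)[u']+(H_N+T)(b+|u'|_*)\Big\}.\tag{8}$$

We have $\mathbb E'|u'_m|=|u_m|$, and both $u'_m$ and $|u'_m|$ have variance at most $\vartheta_m|u_m|$. Furthermore,

$$H_N=\kappa d\Big(4+\sum_{m\notin I}|u'_m|\Big),\qquad \vartheta_mn\phi_m^2\le\frac\rho\kappa\,\alpha_m\log\frac2{\kappa\alpha_m}\lesssim\rho\kappa^{-3/2}.$$

By independence of the coordinates, it follows that

$$\mathbb E'H_N\le6\kappa d,\qquad \mathbb E'[u']^2\lesssim\rho\kappa^{-3/2},\qquad \mathbb E'\big(H_N|u'|_*\big)\le6\kappa db+C\log(2M/\kappa).$$

These bounds do not depend on $u$. Applying Cauchy–Schwarz in (8),

$$\mathbb E\sup_U|Y|\lesssim\sqrt{vd}\,\sqrt\rho\,\kappa^{-3/4}+\kappa db+\lambda+\log d .$$

The first term equals $\kappa\sqrt{\rho d}$, and $\lambda+\log d\lesssim d^{1/6}\le\kappa\sqrt{\rho d}$. This proves the first claim.

For $X$, write $e_i=\sum_{j\ge0}e_i^{(j)}$. Here $e_i^{(j)}$ is $e_i1\{2^{j-1}<|e_i|\le2^j\}$ centered given $x_i$, with the event $\{|e_i|\le1\}$ used for $j=0$. For a large constant $C$, the variable $e_i^{(j)}/(C2^j)$ is bounded by one and has conditional variance at most $2^{-4j}$. By Bernstein's inequality, the first claim applies to the corresponding linear form with $\kappa=2^{-8j/7}$. Finally, $\sum_j2^j2^{-8j/7}<\infty$. ■

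**Lemma 2.** *Suppose the models are nested, and $Y$ is a random linear form with $\mathbb EY(u)^2\le[u]^2$. For $t\ge1$,*

$$\mathbb E\sup\{|Y(w)|:w\in\mathcal H,\ [w]^2\le t\}\lesssim\lambda^{3/2}\sqrt t .$$

**Proof.** Order the models by inclusion. Let $G_0=\{m:\sqrt n\phi_m\le1\}$, and $G_j=\{m:2^{j-1}<\sqrt n\phi_m\le2^j\}$ for $j\ge1$. There are $O(\lambda)$ non-empty groups.

For $m<l$ we have $\mathbb EY(\iota_m-\iota_l)^2\le n(\phi_m^2-\phi_l^2)$. When increments obey an additive second-moment bound, taking their maximum costs a factor $O(\log^2(2M))$ in second moment. This is the Rademacher–Menshov inequality (Serfling, 1970). Hence $\mathbb E\max_{G_j}Y(\iota_m)^2\lesssim\lambda^24^j$.

Let $\overline w_j$ be the weight on $G_j$. Since $\langle r_m,r_l\rangle=\min(\phi_m^2,\phi_l^2)$, we have $\sum_j4^j\overline w_j^2\le1+4[w]^2$. The result follows from

$$|Y(w)|\le\Big(\sum_j4^j\overline w_j^2\Big)^{1/2}\Big(\sum_j4^{-j}\max_{G_j}Y(\iota_m)^2\Big)^{1/2}.\qquad■$$

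### Expansion of the criteria

Set $\delta=\zeta/\sqrt n$ and $\tau=n^{a'}$, where $1/q<a'<(1-a)/2$. Then $\tau\delta$ tends to zero at a polynomial rate. Define

$$\mu_i=\mathbb E(e_i1\{|e_i|\le\tau\}\mid x_i),\qquad \bar e_i=e_i1\{|e_i|\le\tau\}-\mu_i.$$

Assumption 1.1 gives $|\mu_i|\lesssim n^{-3/4}$ and $|\mathbb E(\bar e_i^2\mid x_i)-\sigma^2(x_i)|\lesssim n^{-1/2}$. With probability tending to one, $e_i=\bar e_i+\mu_i$ for all $i$. With $z_{mi}=z_m(x_i)$, put

$$a_m=\frac1{\sqrt n}\sum_iz_{mi}\bar e_i,\qquad \eta_m=z_m'a_m,\qquad \eta_w=\sum_mw_m\eta_m,\qquad D_w=\eta_w-\sqrt n\,r_w .$$

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) in the following form. Let $A_i$ be independent centered matrices with at most $n$ rows and columns. Suppose $\|A_i\|_{op}\le B$, and that $\sum\mathbb EA_iA_i'$ and $\sum\mathbb EA_i'A_i$ have operator norm at most $v$. Then

$$\Big\|\sum_iA_i\Big\|_{op}\lesssim\lambda(\sqrt v+B)\tag{9}$$

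outside an event of probability $n^{-C'}$, for any prescribed $C'$. We may therefore apply (9) to all pairs of models at once.

Next let $A$ be an $n\times n$ matrix determined by the design. Suppose it has zero diagonal, rows and columns of length $O(\delta)$, and entries $O(\delta^2)$. Then, with the same probability given the design,

$$|\bar e'A\bar e|\lesssim\lambda^2(\|A\|_F+1).\tag{10}$$

To see this, let $\bar e^\circ$ be a conditionally independent copy of $\bar e$. By de la Peña and Montgomery-Smith (1995), $\mathbb P(|\bar e'A\bar e|>t)\le C\,\mathbb P(C|\bar e'A\bar e^\circ|>t)$. By (9), the vector $A\bar e^\circ$ has length $O(\lambda(\|A\|_F+\tau\delta))$ and entries $O(\lambda\delta)$. One more application of (9) gives (10).

**Lemma 3.** *Let $E(t)=\lambda^{5/2}\sqrt t+n^{-1/q}t$. With probability tending to one, for all $t\ge\lambda^6$ and all $w,w'\in\mathcal H$ with $R(w),R(w')\le t$,*

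$$|\langle\eta_w,\eta_{w'}\rangle-V(w,w')|\lesssim E(t),\tag{11}$$

$$\big|n\,ISE_n(w)-\|D_w\|^2\big|+|n\,IMSE_n(w)-R(w)|\lesssim E(t),\tag{12}$$

$$\big|n\,CV_n(w)-|e|^2-\|D_w\|^2-2X(w)\big|\lesssim E(t)+|\Gamma(w)|.\tag{13}$$

**Proof.** Note that $E(t)\lesssim t$. Define

$$\widehat Q_{ml}=\mathbb P_nz_mz_l',\qquad \widehat\Omega_m=\frac1n\sum_i\bar e_i^2z_{mi}z_{mi}',$$

$$c_{lm}=\sqrt n(\mathbb P_n-P)(z_lr_m),\qquad c_m=c_{mm}+\frac1{\sqrt n}\sum_iz_{mi}\mu_i.$$

By (9) and Assumption 1, for all $m,l$,

$$\|\widehat Q_{ml}-Q_{ml}\|_{op}\lesssim\lambda\delta,\quad \|\widehat\Omega_m\|_{op}\lesssim1,\quad |a_l|+|c_{lm}|\lesssim\lambda\sqrt{K_l},\quad |c_m|\lesssim\lambda.\tag{14}$$

Let $Z_m$ be the $n\times K_m$ regressor matrix and $H_m$ its hat matrix. Then $\|Z_m\|_{op}\lesssim\sqrt n$, and the leverages $h_{mi}$ are $O(\delta^2)$.

*Proof of (11).* We have $\langle\eta_m,\eta_l\rangle=n^{-1}\bar e'Z_mQ_{ml}Z_l'\bar e$, where $\|Q_{ml}\|_{op}\le1$. The off-diagonal part is $O(\lambda^2\sqrt{K_m})$ by (10).

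The diagonal part has mean $V_{ml}+O(n^{-1/2}\sqrt{K_mK_l})$, variance $O(\delta^2K_m)$, and summands $O(\tau^2\delta^2)$. By (9) it is within $O(\lambda\sqrt{K_m})$ of its mean. Averaging and using (7) gives (11). In particular, $\|D_w\|^2\lesssim t$.

*Proof of (12).* Since $\sqrt n(\widehat g_m-g_m)=z_m'\widehat Q_{mm}^{-1}(a_m+c_m)$,

$$\|\sqrt n(\widehat g_m-g_m)-\eta_m\|\lesssim\delta\lambda^2\sqrt{K_m}+\lambda.\tag{15}$$

By (7), the $w$-average of the right side is $O(E(t)/\sqrt t)$. This gives the bound for $ISE_n$.

For $IMSE_n$, form $a_m^\circ$, $\eta_m^\circ$ and $D_w^\circ$ with $e_i$ in place of $\bar e_i$. The conditional mean of $|a_m^\circ|^2$ given the design is $O(K_m)$, so (15) holds for $\eta_m^\circ$ in conditional root mean square. The conditional mean of $\|D_w^\circ\|^2$ is

$$[w]^2+\sum_{m,l}w_mw_l\,\mathbb P_n(\sigma^2z_m'Q_{ml}z_l).$$

By (9) and (7) this equals $R(w)+O(E(t))$.

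*Proof of (13).* Identify functions with their vectors of sample values. The leave-one-out fitted vector is $T_my$, where

$$T_m=(I-\operatorname{diag}H_m)^{-1}(H_m-\operatorname{diag}H_m).$$

Since $T_mg_m=g_m$, setting $\tilde v_m=T_m(r_m+e)$ and $\tilde v_w=\sum_mw_m\tilde v_m$ gives

$$n\,CV_n(w)-|e|^2=2X(w)-2e'\tilde v_w+|\tilde v_w-r_w|^2.\tag{16}$$

Let $\hat v_m=H_m(r_m+e)$, the vector of values of $\widehat g_m-g_m$. Then $|\hat v_m|\lesssim\lambda\sqrt{K_m}$, and

$$\tilde v_{mi}-\hat v_{mi}=\frac{h_{mi}}{1-h_{mi}}\big(\hat v_{mi}-r_m(x_i)-e_i\big).$$

Also $\sum_ih_{mi}^2(1+\bar e_i^2)\lesssim\delta^2(K_m+\operatorname{tr}\widehat\Omega_m)\lesssim\delta^2K_m$. Hence $|\tilde v_m-\hat v_m|\lesssim\delta\sqrt{K_m}$. Sample and population norms are equivalent on each $S_m$, so (15) and (7) yield

$$|\tilde v_w-n^{-1/2}\eta_w|\lesssim E(t)/\sqrt t.\tag{17}$$

Next,

$$e'\tilde v_m=\bar e'T_m\bar e+\bar e'T_m(r_m+\mu)+\mu'\tilde v_m.$$

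Each term is $O(\lambda^2\sqrt{K_m})$. For the first, use (10). For the second, (14) shows that $T_m(r_m+\mu)$ has length $O(\lambda\sqrt{K_m})$ and entries $O(\lambda\delta)$, so (9) applies given the design. For the third, use $|\mu|\lesssim1$. Thus $|e'\tilde v_w|\lesssim E(t)$.

Finally,

$$(\mathbb P_n-P)D_w^2=\Gamma(w)+\sum_{m,l}w_mw_l\big\{a_m'(\widehat Q_{ml}-Q_{ml})a_l-2a_l'c_{lm}\big\}.$$

The first term in braces is $O(\delta\lambda^3\sqrt{K_mK_l})$. Given the design, (9) bounds the second by $C\lambda(1+\tau\delta)|c_{lm}|\lesssim\lambda^2\sqrt{K_l}$. Therefore $\mathbb P_nD_w^2=\|D_w\|^2+\Gamma(w)+O(E(t))$.

By (17), $|\tilde v_w-r_w|^2$ differs from $\mathbb P_nD_w^2$ by $O\big(E(t)\sqrt{1+|\Gamma(w)|/t}\big)$. Substituting in (16) proves (13). ■

Define

$$W_l(u)=\sqrt n\langle\eta_l,r_u\rangle=\sum_i\bar e_i(\Pi_lr_u)(x_i).$$

By (11),

$$\big|\|D_w\|^2-R(w)\big|\lesssim E(t)+\max_l|W_l(w)|.\tag{18}$$

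**Lemma 4.** *Let $\rho\ge\Delta$, $b=\sup_{\mathcal H_\rho}|w|_*$ and $\Psi=\sqrt{\rho\Delta}+\lambda^{3/2}\sqrt{\xi+\rho}$. Then*

$$\mathbb E\sup_{\mathcal H_\rho}|X|\lesssim\Psi,\qquad \mathbb E\sup_{\mathcal H_\rho}|\Gamma|\lesssim b\Psi,\qquad \mathbb E\max_l\sup_{\mathcal H_\rho}|W_l|\lesssim\Psi.$$

*For nested models, $\Delta$ may be replaced by $\lambda^6$.*

**Proof.** We have $\mathbb E|X(w^*)|\lesssim\sqrt\xi$. By (6), Lemma 1 applies to the vectors $w-w^*$, with $d=\Delta$ and with $2b$ in place of $b$. This gives the first bound. For nested models use Lemma 2, here and below.

The remaining bounds use symmetrization, contraction and Gaussian concentration (Ledoux and Talagrand, 1991). The map $t\mapsto t^2$ is $2b$-Lipschitz on $[-b,b]$. So, with independent random signs $\epsilon_i$,

$$\mathbb E\sup|\Gamma|\le8b\,\mathbb E\sup\Big|\sum_i\epsilon_ir_w(x_i)\Big|.$$

The first bound, with $\epsilon_i$ in place of $e_i$, now gives the second.

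For the third bound we may replace $W_l$, at the cost of a constant, by

$$G_l(u)=\sum_i\gamma_i\bar e_i(\Pi_lr_u)(x_i),$$

where the $\gamma_i$ are independent standard normal. Given the data, $G_l(u)$ is Gaussian with variance at most $\varpi[u]^2$, where $\varpi=\max_l\|\widehat\Omega_l\|_{op}$. Lemma 1 with $\kappa=1$ gives $\mathbb E_\gamma\sup|G_l|\lesssim\sqrt\varpi\,\Psi$.

This supremum is a $\sqrt{\varpi(\xi+\rho)}$-Lipschitz function of $\gamma$. Maximizing over $l$ therefore adds at most $\sqrt{2\varpi(\xi+\rho)\log M}$ to the expectation. Lastly $\mathbb E\varpi\lesssim1$, because $\varpi\lesssim n$ always and $\varpi\lesssim1$ with probability at least $1-1/n$. ■

**Proof of Theorem 1.** Let $\varepsilon_n=\Delta+\xi/\lambda$, with $\Delta=\lambda^6$ in the nested case. Let $\rho=\Lambda\varepsilon_n$ for a constant $\Lambda\ge1$. Since $\xi\le\lambda\varepsilon_n$ and $\varepsilon_n\ge\lambda^6$, for large $n$ we have

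$$E(\xi+\rho)+\Psi\lesssim\sqrt\Lambda\,\varepsilon_n,$$

with a constant free of $\Lambda$.

Let $F$ be any of $n\,CV_n-|e|^2$, $n\,ISE_n$, $n\,IMSE_n$ and $R$. By Lemmas 3 and 4, (18) and Markov's inequality, all four satisfy

$$\sup_{\mathcal H_\rho}|F-R|<\rho/3$$

with probability at least $1-C\Lambda^{-1/2}-o(1)$.

On this event $F(w^*)<\xi+\rho/3$, while $F(w)>\xi+2\rho/3$ whenever $R(w)=\xi+\rho$. Each $F$ is convex, so all its minimizers lie in $\mathcal H_\rho$. In particular $\widehat w\in\mathcal H_\rho$, and

$$\xi-\rho/3\le\inf_{\mathcal H}F\le F(\widehat w)\le\xi+4\rho/3 .$$

Since $\Lambda$ is arbitrary, the theorem follows. ■

### Splines

We use the following standard facts under Assumption 2 (de Boor, 2001; Schumaker, 2007).

* The B-splines $N_{mj}$ are non-negative and sum to one, and $\nu$ of them are non-zero on each piece. Their Gram matrix in $L^2(P)$ has eigenvalues $\asymp1/m$. Hence $\sup_x|z_m(x)|^2\lesssim m$.
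* Jackson's inequality holds: $\phi_m\lesssim\omega(g,1/(\nu m))$.
* There is a linear projector onto $S_m$, the quasi-interpolant, whose value at $x$ is bounded by $C$ times the supremum of its argument within distance $C/m$ of $x$.
* The projections $\Pi_m$ are uniformly bounded in the supremum norm. This is because the inverse of the banded Gram matrix decays exponentially away from the diagonal (Demko, 1977; Huang, 2003).

**Lemma 5.** *Under Assumption 2, $\operatorname{tr}(\Pi_m\Pi_l)\gtrsim\min(m,l)$. Consequently, for $w\in\mathcal H$ and $\Lambda\ge1$,*

$$R(w)\gtrsim1,\qquad \sum_{m>\Lambda R(w)}w_m\lesssim\Lambda^{-1/2}.\tag{19}$$

*If also $g$ is bounded and $\phi_m\lesssim m^{-1/2}$, then Assumption 1 holds.*

**Proof.** In the operator order, $\Pi_m\succeq cm\sum_jN_{mj}\otimes N_{mj}$. Therefore

$$\operatorname{tr}(\Pi_m\Pi_l)\gtrsim ml\sum_{j,j'}\langle N_{mj},N_{lj'}\rangle^2.$$

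These inner products sum to one, and only $O(m+l)$ of them are non-zero. By Cauchy–Schwarz the right side is at least of order $ml/(m+l)$.

By (5), $R(w)\gtrsim1$ and $R(w)\gtrsim k(\sum_{m>k}w_m)^2$ for every $k$. This gives (19). The last statement follows from the trace bound and the facts above. ■

**Proof of Theorem 2.** Jackson's inequality gives $\phi_m\lesssim m^{-s}$. By Lemma 5, Theorem 1 and (4), it suffices to show that $\xi\gtrsim n^{1/(2s+1)}$.

Write $g_m$ as a polynomial plus $\sum_j\beta_j(x-t_j)_+^p$, where the $t_j$ are the knots. For $h\le h_m=c/(\nu m)$, the $\nu$-th differences of these truncated powers have disjoint supports. So $\|\nabla_h^\nu g_m\|_{L^2}$ is exactly proportional to $h^{p+1/2}$ in this range.

For $t\ge h_m$ we have $\omega(g_m,t)\le\omega(g,t)+C\phi_m\lesssim t^s$. The two observations together give

$$\omega(g_m,t)\lesssim t^s\min(1,mt)^{p+1/2-s}.$$

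Take $t=1/(\Lambda^2\xi)$. Write $g=r_{w^*}+\sum_mw_m^*g_m$, split the sum at $m=\Lambda\xi$, and use (19):

$$t^s\lesssim\omega(g,t)\lesssim\|r_{w^*}\|+t^s\big(\Lambda^{-(p+1/2-s)}+\Lambda^{-1/2}\big).$$

For a large fixed $\Lambda$ this gives $\|r_{w^*}\|\gtrsim\xi^{-s}$. Hence $\xi\ge n\|r_{w^*}\|^2\gtrsim n\xi^{-2s}$, as required. ■

**Lemma 6.** *Under Assumptions 2 and 3:*

*(i) $\sup_x|r_m(x)|\lesssim m^{-\nu}$. Every piecewise polynomial of degree at most $p$ with at most $m$ pieces is at distance $\gtrsim m^{-\nu}$ from $g$ in $L^2(P)$.*

*(ii) $\xi\gtrsim k_n$.*

*(iii) If $k\ge1$ and $u$ is supported on $(k,2k]$, then $\|r_u\|\lesssim k^{-\nu}|u|$.*

**Proof.** (i) The upper bound follows from the quasi-interpolant, Taylor's theorem and the boundedness of $\Pi_m$.

For the lower bound, fix an interval $I_0$ on which $|g^{(\nu)}|\ge c$. Let $I=[\alpha,\beta]\subset I_0$, and let $\pi$ be a polynomial of degree at most $p$. Integrate $g-\pi$ against the $\nu$-th derivative of $((x-\alpha)(\beta-x))^\nu$. Integration by parts and Cauchy–Schwarz give

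$$\|g-\pi\|_{L^2(I)}\gtrsim(\beta-\alpha)^{\nu+1/2}.\tag{20}$$

Now square, sum over the pieces within $I_0$, and apply Jensen's inequality.

(ii) Fix a rational $x_0=j_0/m_0$ in the interior of $I_0$, and let $k=\Lambda\xi$ with $\Lambda$ large. Any knot $j/m\ne x_0$ is at distance at least $1/(m_0m)$ from $x_0$. So the interval $I=(x_0,x_0+1/(m_0k))\subset I_0$ contains no knot of any model with $m\le k$.

Put $\overline w=\sum_{m>k}w_m^*$, which is $O(\Lambda^{-1/2})$ by (19). On $I$, the function $r_{w^*}$ equals $(1-\overline w)g$ minus a polynomial, up to an error $O(\overline wk^{-\nu})$. For large fixed $\Lambda$, (20) gives $\|r_{w^*}\|\gtrsim k^{-\nu-1/2}$. Hence $\xi\gtrsim n\xi^{-2\nu-1}$.

(iii) Let $B$ be the 1-periodic extension of the $\nu$-th Bernoulli polynomial divided by $\nu!$. Set $\beta_m(x)=m^{-\nu}g^{(\nu)}(x)B(mx)$. For any $x_0$, the function

$$\sum_{j\le\nu}\frac{g^{(j)}(x_0)}{j!}(x-x_0)^j-m^{-\nu}g^{(\nu)}(x_0)B(mx)$$

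lies in $S_m$, because the terms of degree $\nu$ cancel and $B\in C^{p-1}$. Within distance $C/m$ of $x_0$, it differs from $g-\beta_m$ by $O(m^{-\nu-1})$. Applying the quasi-interpolant shows that $g-\beta_m$ is uniformly within $O(m^{-\nu-1})$ of $S_m$.

All but at most $2p$ of the $N_{mj}$ are rescaled cardinal B-splines. For these, $\int N_{mj}(x)B(mx)\,dx=0$, since the integer translates of a cardinal B-spline sum to one and $B$ has mean zero. As $g^{(\nu)}f$ is Lipschitz, they satisfy $\langle\beta_m,N_{mj}\rangle=O(m^{-\nu-2})$. The remaining inner products are $O(m^{-\nu-1})$. Thus

$$\|\Pi_m\beta_m\|^2\lesssim m\sum_j\langle\beta_m,N_{mj}\rangle^2\lesssim m^{-2\nu-1},$$

and so $\|r_m-\beta_m\|\lesssim m^{-\nu-1/2}$. By Cauchy–Schwarz, these differences contribute $O(k^{-\nu}|u|)$ to $\|r_u\|$.

Finally, the Fourier coefficients of $B$ are absolutely summable and the constant term is zero. For each $j\ne0$, the functions $\exp(2\pi\mathrm ijmx)$ with distinct $m$ are orthonormal on $[0,1]$. The triangle inequality over $j$ gives $\|\sum_mu_m\beta_m\|\lesssim k^{-\nu}|u|$. ■

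**Proof of Theorem 3.** Assumption 1 holds by Lemmas 5 and 6. By (4) and Lemma 6, $\Delta\lesssim k_n\lesssim\xi$. By (12), $n\,IMSE_n/R\to1$ in probability uniformly on $\mathcal H$. Theorem 1 now gives (c), and it suffices to prove (b) for $R$.

*Part (a).* Fix $\varepsilon>0$. At $t=\varepsilon k_n$, the sum in (2) is at most

$$\#(\mathcal A\cap[1,\Lambda k_n])+C\varepsilon^{-2}\Lambda^{1-2\nu}k_n .$$

Taking first $\Lambda$ and then $n$ large makes this smaller than $\varepsilon k_n$. Hence $\Delta=o(k_n)=o(\xi)$, and Theorem 1 applies.

*Part (b).* We work along sample sizes for which there is $k\asymp k_n$ such that $2k\le\overline m_n$ and $J=\mathcal A\cap(k,2k]$ has $\gtrsim k$ elements.

If the upper density is positive, there are arbitrarily large $k$ with $\#J\gtrsim k$, and we take $n=\lceil(Ck)^{2\nu+2}\rceil$. If the lower density is positive, then for every large $n$ one of a bounded number of dyadic blocks below $\min(\overline m_n,k_n)$ will do.

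Note that $nk^{-2\nu}\asymp k^2$. For $J'\subset J$, let $w^{J'}$ be the uniform weight on $J'$. By Lemma 6(iii) and (5),

$$R(w^{J'})\lesssim k^2/\#J'+k.\tag{21}$$

Thus $\xi\asymp k$.

On any set $\{w\in\mathcal H:R(w)\le Ck\}$, Lemma 6(i) gives

$$|w|_*\lesssim\sum_mw_m\phi_m\le\Big(\sum_mw_m\phi_m^2\Big)^{1/2}=\langle g,r_w\rangle^{1/2}\lesssim(k/n)^{1/4}.\tag{22}$$

So Lemmas 3 and 4 show that, uniformly on such a set,

$$n\,CV_n(w)-|e|^2=F(w)+o_p(k),\qquad F(w):=\|D_w\|^2+2X(w).\tag{23}$$

Also $X(w^*)=O_p(\sqrt k)$, and (9) gives $\max_l|W_l(w^*)|=O_p(\lambda\sqrt k)$. By (18), $\|D_{w^*}\|^2=\xi+o_p(k)$.

We show that the criterion falls well below $\xi$ somewhere, and that it does not do so at any nearly optimal weight.

*Step 1: a weight with a small criterion.* The numbers $R(w^*,\iota_m)$ are positive by (6). Their average over $J$ is at most $\sqrt{\xi R(w^J)}\lesssim k$. Hence $R(w^*,\iota_m)\le C_1k$ on a subset $J_1$ containing at least half of $J$.

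For $m\in J_1$, define

$$\psi_m=\sum_lw_l^*(I-\Pi_l)r_m,\qquad Y_m=\sum_i\bar e_i\psi_m(x_i).$$

Every element of $g_m+S_l$ has at most $m+l$ pieces. So Lemma 6(i) gives $\|(I-\Pi_l)r_m\|\gtrsim(m+l)^{-\nu}$. By (19), at least half the mass of $w^*$ lies on $l\le Ck$. Therefore

$$\langle\psi_m,r_m\rangle=\sum_lw_l^*\|(I-\Pi_l)r_m\|^2\gtrsim k^{-2\nu}.$$

It follows that $\|\psi_m\|\asymp k^{-\nu}$ and $\operatorname{var}Y_m\asymp k^2$. The summands of $Y_m$ are $O(\tau\zeta k^{-\nu})=O(\tau\delta k)=o(k)$.

The operator $\sum_lw_l^*(I-\Pi_l)$ is a contraction. By Lemma 6(iii), the correlation matrix of $(Y_m)$ therefore has bounded operator norm, and its squared entries sum to $O(k)$. So all but $O(k^{3/2})$ pairs have correlation at most $k^{-1/4}$ in absolute value.

Consider the events $\{Y_m\le-(C_1+1)k\}$. By the Lindeberg theorem, their probabilities are bounded away from zero. By its bivariate form, their covariances tend to zero uniformly over the weakly correlated pairs. Chebyshev's inequality shows that, with probability tending to one, the set

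$$J_2=\{m\in J_1:Y_m\le-(C_1+1)k\}$$

has at least $ck$ elements. Put $w^\circ=w^{J_2}$. Then $R(w^\circ)\lesssim k$ by (21), and $\|D_{w^\circ}\|^2\lesssim k$ by (11).

Now use (11), the bound on $W_l(w^*)$, and $|\sum_i\mu_ir_m(x_i)|\lesssim n^{-1/4}k$ for $m\in J$. They give

$$\langle D_{w^*},D_{w^\circ}\rangle+X(w^\circ)=\frac1{\#J_2}\sum_{m\in J_2}\big\{R(w^*,\iota_m)+Y_m\big\}+o_p(k)\le-k+o_p(k).$$

Expanding the square, there is a constant $C_2\ge1$ such that, for $\theta\in[0,1]$,

$$F\big((1-\theta)w^*+\theta w^\circ\big)\le\xi-2\theta k+C_2\theta^2k+o_p(k).$$

Taking $\theta=1/C_2$ and using (23),

$$n\,CV_n(\widehat w)-|e|^2\le\xi-k/C_2+o_p(k).\tag{24}$$

*Step 2: the criterion at nearly optimal weights.* Fix $\varepsilon\in(0,1)$. The constants below do not depend on $\varepsilon$. By (6) and (11), uniformly on $\mathcal H_{\varepsilon k}$,

$$\|D_w-D_{w^*}\|\le2\sqrt{\varepsilon k}+o_p(\sqrt k),\qquad\text{so}\qquad \|D_w\|^2\ge\xi-C\sqrt\varepsilon\,k-o_p(k).$$

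Choose $C_0\ge1$ with $\Delta\le C_0k$, and set $\rho=\varepsilon k$ and $d=C_0^2\varepsilon^{-1/2}k$. Then $\rho d\ge\sqrt\varepsilon\,\Delta^2$, so the sum in Lemma 1 is at most $\varepsilon^{-1/2}\Delta\le d$. By (22), we may take $b\lesssim(k/n)^{1/4}$ in that lemma. Hence

$$S=\sup_{\mathcal H_{\varepsilon k}}|X(w-w^*)|\quad\text{satisfies}\quad \mathbb ES\le C\varepsilon^{1/4}k+o(k).$$

We now apply Einmahl and Li (2008, Theorem 3.1). It states that if $S$ is the norm of a sum of independent centered vectors $A_i$, with weak variance $v$, then

$$\mathbb P(S\ge2\mathbb ES+t)\le e^{-t^2/(3v)}+Ct^{-4}\sum_i\mathbb E\|A_i\|^4.$$

Here $v=\sup_w\mathbb EX(w-w^*)^2\lesssim k$, and the last sum is $O(nb^4)=O(k)$. Taking $t=\varepsilon^{1/4}k$ shows that $S\le C\varepsilon^{1/4}k$ with probability tending to one. By (23),

$$\inf_{\mathcal H_{\varepsilon k}}\big(n\,CV_n-|e|^2\big)\ge\xi-C\varepsilon^{1/4}k-o_p(k).\tag{25}$$

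Choose $\varepsilon$ so that $C\varepsilon^{1/4}<1/(2C_2)$. Then (24) and (25) imply that $\widehat w\notin\mathcal H_{\varepsilon k}$ with probability tending to one. On that event, $R(\widehat w)>\xi+\varepsilon k\ge(1+c)\xi$. ■
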